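\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Radd}{R_X^{\mathrm{add}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Incremental Refinement with a Gaussian Test Channel: A Short Proof and a Moment Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additive rate-distortion function (ARDF) of a source describes a Gaussian test channel followed by minimum mean squared error estimation. \O stergaard and Zamir stated that, for every source of finite variance, the ARDF has the Gaussian slope at zero rate, and that independently encoded refinements attain the ARDF in the low rate limit.

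We give a short, self-contained treatment of both statements. We differentiate the information density and the squared error with the source and noise samples held fixed. The orthogonality principle evaluates the derivatives, and H\"older's inequality justifies taking expectations. No series expansion, truncation or integration by parts is needed. The rate optimality of independent refinements follows for every source of finite variance, as does the additivity of their rates under side information. The slope statement is false in that generality. We prove it for every source with a finite fourth moment, give a necessary and sufficient condition for it in terms of the posterior variance, and show that no moment of order below four suffices.
\end{abstract}

\section{Introduction}

Under squared error, the rate-distortion function (RDF) of a real source $X$ is
\begin{equation*}
R_X(D)=\inf\{I(X;\hat X):\E(X-\hat X)^2\le D\}.
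\end{equation*}
The infimum is seldom explicit. Zamir~\cite{Z96} obtained a tractable upper bound, the additive RDF (ARDF), by adding independent noise to the source and estimating the source from the sum. \O stergaard and Zamir~\cite{OZ} studied this bound near zero rate when the noise is Gaussian; see also the later work~\cite{OEZ}. For an arbitrary source of variance $\sigma^2$, their principal statements are the following, with rates in nats.
\begin{enumerate}
\item[(A)] The slope of the ARDF tends to the Gaussian value $-1/(2\sigma^2)$ as $D\to\sigma^2$ \cite[Lemma~1]{OZ}.
\item[(B)] At low rate, $k$ independently generated descriptions carry $k$ times the information of one, also when side information is present \cite[Lemmas~3 and~4, Corollary~1]{OZ}.
\item[(C)] Without side information, such descriptions, each with signal-to-noise parameter $\gamma$, raise the reciprocal distortion by $k\gamma+o(\gamma)$ \cite[Lemma~3]{OZ}.
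\end{enumerate}

The proof of (A) in~\cite{OZ} differentiates a low-SNR series taken from Guo, Shamai and Verd\'u~\cite{GSV}, whose coefficients involve $\E X^4$. Side information is handled by a separate expansion of a divergence, and (C) rests on the asymptotic optimality of linear estimation. A more direct route is to combine the I-MMSE relation of~\cite{GSV} with the known formula for the derivative of the minimum mean squared error (MMSE)~\cite{PP,GWSV}. The work then lies in that formula. Guo, Wu, Shamai and Verd\'u~\cite{GWSV} prove differentiability using Hermite polynomials for inputs with all moments, remove this restriction with an incremental channel, and obtain the derivative by lifting a Taylor expansion from zero SNR. One can also use the heat equation and integration by parts, as in~\cite{Ledoux}.

In this paper we use neither formula as a premise. We derive both from the chain rule and the orthogonality principle, with side information included from the start. The closest earlier argument is that of Han and Song~\cite{HS}, who proved the I-MMSE relation by differentiating on a probability space that does not depend on the SNR. That idea, and our computation for the mutual information, are theirs. We observe that the same step gives the derivative of the MMSE just as quickly, and that one moment bound makes both computations rigorous under finite variance. Statements (A)--(C) then take a few lines each.

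We prove (B) for every source of finite variance. Statements (A) and (C) cannot be proved in that generality, because they are false: both fail for symmetric Pareto sources with tail exponent between two and four. We prove them when $\E X^4<\infty$, an assumption already implicit in the series used in~\cite{OZ}. For every source of finite variance we obtain the exact slope at all positive rates, and hence a necessary and sufficient condition for (A). We also recover the unbounded multiplicative rate loss for Gaussian mixtures and, when $\E X^4<\infty$, a first-order criterion for the optimality of linear estimation. All proofs are in the appendix.

\section{Background}

Throughout, $X$ is real with variance $0<\sigma^2<\infty$, the side information $Z$ is arbitrary, and $N\sim\mathcal N(0,1)$ is independent of the pair $(X,Z)$. The case without side information is the case of constant $Z$. To convert rates to bits, multiply by $\log_2 e$.

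\subsection{The Additive Rate-Distortion Function}
For $\gamma\ge0$, let $Y=\sqrt\gamma X+N$. The posterior variance is the random variable
\begin{equation*}
V_\gamma=\E\big[(X-\E[X|Y,Z])^2\,\big|\,Y,Z\big].
\end{equation*}
As in~\cite{OZ}, $\var(X|\cdot)$ denotes the MMSE, which is a number. The rate and distortion of the test channel are
\begin{equation*}
I(\gamma)=I(X;Y|Z),\qquad D(\gamma)=\var(X|Y,Z)=\E V_\gamma .
\end{equation*}
Thus $I(0)=0$ and $D(0)=\var(X|Z)$. Without side information, $V_0=\sigma^2$, and the ARDF is defined by
\begin{equation}\label{eq:ardf}
\Radd(D(\gamma))=I(\gamma).
\end{equation}

\subsection{The I-MMSE Relation and the Derivative of the MMSE}
The identities in the next lemma are known~\cite{GSV,PP,GWSV}. Our simplification lies in their proof, which we give in full.

\begin{lemma}\label{lem:der}
Let $\E X^2<\infty$. Then $I$ and $D$ are continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, where
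\begin{equation}\label{eq:der}
I'(\gamma)=\tfrac12 D(\gamma),\qquad D'(\gamma)=-\E V_\gamma^2 .
\end{equation}
If $\E X^4<\infty$, then also $\E V_\gamma^2\to\E V_0^2<\infty$ as $\gamma\to0$.
\end{lemma}

\section{Incremental Refinements}

There is no side information in the first three subsections.

\subsection{The Slope of the ARDF}
The slope is the quotient of the two derivatives in~\eqref{eq:der}.

\begin{theorem}\label{thm:slope}
For every source with $0<\sigma^2<\infty$, the ARDF is continuously differentiable on $(0,\sigma^2)$, and
\begin{equation}\label{eq:exact}
(\Radd)'(D(\gamma))=-\frac{D(\gamma)}{2\,\E V_\gamma^2},\qquad\gamma>0 .
\end{equation}
The limit
\begin{equation}\label{eq:slope}
\lim_{D\to\sigma^2}(\Radd)'(D)=-\frac1{2\sigma^2}
\end{equation}
holds if and only if $\E V_\gamma^2\to\sigma^4$ as $\gamma\to0$. In particular, it holds whenever $\E X^4<\infty$.
\end{theorem}

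We do not claim that a finite fourth moment is necessary. However, the order four cannot be lowered. A heavy-tailed source has rare large values that remain visible through a weak channel, and detecting them saves far more distortion than linear estimation does.

\begin{lemma}\label{lem:pareto}
Let $2<\alpha<4$, and let $X$ be symmetric with $P(|X|>x)=x^{-\alpha}$ for $x\ge1$, so that $\E|X|^r<\infty$ for $0<r<\alpha$. Then
\begin{equation*}
\lim_{\gamma\to0}\frac{\sigma^2-D(\gamma)}{\gamma}=\infty,\qquad
\lim_{D\to\sigma^2}\frac{\Radd(D)}{\sigma^2-D}=0,
\end{equation*}
and~\eqref{eq:slope} fails.
\end{lemma}

\begin{remark}
Propositions~7 and~9 in the arXiv version of~\cite{GWSV} assert that a finite second moment makes the MMSE right-differentiable at zero SNR. Lemma~\ref{lem:pareto} shows that this endpoint assertion also needs a stronger hypothesis. It does not affect the formulas at positive SNR.
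\end{remark}

\subsection{Multiplicative Rate Loss in the Low Rate Regime}
Comparing~\eqref{eq:slope} with a single-threshold quantizer bounds the loss of the ARDF on bursty sources.

\begin{corollary}\label{cor:loss}
Let $X\sim P_0\mathcal N(0,\sigma_0^2)+P_1\mathcal N(0,\sigma_1^2)$, where $P_0,P_1>0$ and $\sigma_1^2>\sigma_0^2>0$. Then
\begin{equation*}
\liminf_{D\to\sigma^2}\frac{\Radd(D)}{R_X(D)}\ge\frac{\sigma_1^2}{\sigma^2}.
\end{equation*}
\end{corollary}

Letting $\sigma_1^2\to\infty$ with $\sigma^2=1$ gives the unbounded loss announced in~\cite{OZ} and treated further in~\cite{OEZ}. The bound is included for completeness. Wang and G\"und\"uz~\cite{WG} have determined the exact zero-rate slope of $R_X$ for finite Gaussian mixtures, and have shown that a binary test channel attains it.

\subsection{Unconditional Incremental Refinements}
Fix $k\ge1$, and form the descriptions
\begin{equation*}
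Y_i=\sqrt\gamma X+N_i,\qquad i=1,\dots,k,
\end{equation*}
where $(N_1,\dots,N_k)$ is a standard Gaussian vector independent of $(X,Z)$. Write $Y^k=(Y_1,\dots,Y_k)$.

\begin{theorem}\label{thm:uncond}
For every source with $0<\sigma^2<\infty$,
\begin{gather}
\lim_{\gamma\to0}\frac{I(X;Y^k)}{\gamma}
=k\lim_{\gamma\to0}\frac{I(X;Y_1)}{\gamma}=\frac{k\sigma^2}{2},\label{eq:rate}\\
\lim_{\gamma\to0}\frac{\sum_{i=1}^k I(X;Y_i)}{\Radd(\var(X|Y^k))}=1.\label{eq:opt}
\end{gather}
If $\E V_\gamma^2\to\sigma^4$, and in particular if $\E X^4<\infty$, then also
\begin{equation}\label{eq:dist}
\lim_{\gamma\to0}\frac1\gamma\bigg[\frac1{\var(X|Y^k)}-\frac1{\sigma^2}\bigg]=k .
\end{equation}
For the sources of Lemma~\ref{lem:pareto}, the limit in~\eqref{eq:dist} is infinite.
\end{theorem}

Equation~\eqref{eq:opt} is the ARDF optimality of unconditional refinement. It compares the total rate of the separate descriptions with the ARDF at their joint distortion, and it remains true for the heavy-tailed sources above.

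\subsection{Unconditional Incremental Refinements (Side Information)}
Since Lemma~\ref{lem:der} already allows for $Z$, the conditional statement needs no separate argument.

\begin{theorem}\label{thm:side}
For every $X$ of finite variance and every $Z$,
\begin{equation}\label{eq:side}
\lim_{\gamma\to0}\frac1\gamma I(X;Y^k|Z)=\frac k2\,\var(X|Z).
\end{equation}
\end{theorem}

\subsection{Conditions for Optimality of Linear Estimation}
Let $L(\gamma)$ be the least mean squared error among the estimators
\begin{equation*}
\E[X|Z]+c\,\big(Y-\sqrt\gamma\,\E[X|Z]\big),
\end{equation*}
where the gain $c$ may depend on $\gamma$ but not on $Z$. The following is a precise first-order form of~\cite[Lemma~5]{OZ}.

\begin{corollary}\label{cor:lin}
If $\E X^4<\infty$, then
\begin{equation*}
\lim_{\gamma\to0}\frac{L(\gamma)-D(\gamma)}{\gamma}=\E V_0^2-(\E V_0)^2 .
\end{equation*}
Hence a gain that does not depend on $Z$ is optimal to first order if and only if the conditional variance of $X$ given $Z$ is almost surely constant.
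\end{corollary}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:der}]
Put $t=\sqrt\gamma$. Following~\cite{HS}, keep $(X,Z,N)$ fixed and let $Y=tX+N$ move with $t$. Write
\begin{equation*}
\av{\cdot}=\E[\,\cdot\,|Y,Z],\qquad \eps=X-\av X,\qquad V=\av{\eps^2}.
\end{equation*}
By orthogonality, and since $N=Y-tX$,
\begin{equation}\label{eq:orth}
\av\eps=0,\qquad\av{\eps X}=V,\qquad\av{\eps N}=-tV .
\end{equation}

\emph{Differentiation.} Let $\varphi$ be the standard Gaussian density. Let $\mu$ be the conditional law of $X$ given $Z$, which almost surely has a finite second moment. By Bayes' rule, $\av\cdot$ averages $x$ against $\varphi(y-tx)\mu(\dd x)/p$ at $y=Y$, where
\begin{equation*}
p=\int\varphi(y-tx)\,\mu(\dd x)>0 .
\end{equation*}
Since $\varphi$ and $\varphi'$ are bounded, dominated convergence shows that $p$ and $\av X$ are continuously differentiable in $(t,y)$, and that $V$ is continuous, including at $t=0$. The operators $\partial_t$ and $\partial_y$ multiply $\varphi(y-tx)$ by $x(y-tx)$ and $-(y-tx)$, respectively. Therefore
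\begin{align*}
\partial_t\ln p&=\av{XN}, & \partial_y\ln p&=-\av N,\\
\partial_t\av X&=\av{\eps XN}, & \partial_y\av X&=-\av{\eps N}=tV .
\end{align*}
(The right column is Tweedie's formula and the identity of Hatsell and Nolte~\cite{HN}.)

Let $\imath=\ln(\varphi(N)/p)$, evaluated at $y=Y$, be the information density. Then $I(t^2)=\E\imath$ and $D(t^2)=\E\eps^2$. Along $y=tX+N$ the total derivative is $\partial_t+X\partial_y$, so
\begin{align}
\frac{\dd\imath}{\dd t}&=X\av N-\av{XN},\label{eq:p1}\\
\frac{\dd\eps^2}{\dd t}&=-2\eps\av{\eps XN}-2t\,\eps X\av{\eps^2}.\label{eq:p2}
\end{align}
Applying $\av\cdot$ and using~\eqref{eq:orth} gives
\begin{equation}\label{eq:mean}
\Big\langle\frac{\dd\imath}{\dd t}\Big\rangle=-\av{\eps N}=tV,\qquad
\Big\langle\frac{\dd\eps^2}{\dd t}\Big\rangle=-2tV^2 .
\end{equation}

\emph{Taking expectations.} Conditional expectation contracts every $L^r$ norm with $r\ge1$. As in~\cite[Prop.~5]{GWSV}, the identity $t\eps=\av N-N$ thus gives $\|\eps\|_8\le2\|N\|_8/t$. Each term of~\eqref{eq:p1} and~\eqref{eq:p2} has one factor $X\in L^2$ and at most three factors $\eps$ or $N$. Since $\frac12+\frac38=\frac78$, H\"older's inequality yields
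\begin{align*}
\|\dd\imath/\dd t\|_{8/7}&\le2\|X\|_2\|N\|_8,\\
\|\dd\eps^2/\dd t\|_{8/7}&\le2\|X\|_2\|\eps\|_8^2\big(\|N\|_8+t\|\eps\|_8\big).
\end{align*}
Hence the first derivative is uniformly integrable over $t\ge0$, and the second over compact subsets of $t>0$. Both are almost surely continuous in $t$, so their means are continuous on these ranges. Also $\imath=0$ at $t=0$, and $\eps^2$ is integrable. We may therefore integrate in $t$ and apply Fubini's theorem and~\eqref{eq:mean} to obtain
\begin{align*}
I(b^2)&=\int_0^b t\,\E V\,\dd t,\\
D(b^2)-D(a^2)&=-\int_a^b 2t\,\E V^2\,\dd t
\end{align*}
for $0<a<b$, with continuous integrands. This proves~\eqref{eq:der} and the continuity of $I$ at zero.

\emph{Zero SNR.} As $t\to0$, we have $V\to V_0$ almost surely. For $j=1,2$, Jensen's inequality gives $0\le V^j\le\av{X^{2j}}$. The conditional expectations of a fixed integrable variable form a uniformly integrable family. Thus $\E V^j\to\E V_0^j<\infty$ whenever $\E X^{2j}<\infty$. The case $j=1$ is the continuity of $D$ at zero, and $j=2$ is the last assertion.
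\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slope}]
The posterior law has the same null sets as the law of $X$, so $V_\gamma>0$ and $D'(\gamma)<0$. The estimator $Y/\sqrt\gamma$ shows that $D(\gamma)\le1/\gamma$. Hence $D$ maps $(0,\infty)$ onto $(0,\sigma^2)$ with a continuously differentiable inverse, and $D(\gamma)\to\sigma^2$ exactly when $\gamma\to0$. By~\eqref{eq:ardf}, the slope is $I'/D'$, which is~\eqref{eq:exact}. Letting $\gamma\to0$ gives the criterion, and Lemma~\ref{lem:der} verifies it when $\E X^4<\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pareto}]
Let $t=\sqrt\gamma$ be small, and put
\begin{equation*}
b=\sqrt{32\ln(1/t)},\qquad a=b/t,\qquad A=\{Y>b\}.
\end{equation*}
Since $\E X=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sigma^2-D(\gamma)=\E\big[\E[X|Y]^2\big]\ge\frac{(\E[X1_A])^2}{P(A)} .
\end{equation}
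Let $\Phi$ be the standard Gaussian distribution function. By symmetry,
\begin{equation*}
\E[X1_A]=\E\big[X\big(\Phi(tX-b)-\Phi(-tX-b)\big)1_{\{X>0\}}\big].
\end{equation*}
The difference in parentheses is nonnegative for $X>0$, and is at least $\frac12-\Phi(-2b)\ge\frac14$ for $X>a$. Hence $\E[X1_A]\ge a^{1-\alpha}/8$. On the other hand,
\begin{align*}
P(A)&\le P(X>a/2)+P(N>b/2)\\
&\le8a^{-\alpha}+t^4\le9a^{-\alpha}
\end{align*}
for small $t$, because $t^4a^\alpha=t^{4-\alpha}b^\alpha\to0$. Now~\eqref{eq:cs} yields
\begin{equation*}
\frac{\sigma^2-D(\gamma)}{\gamma}\ge\frac{a^{2-\alpha}}{576\,t^2}
=\frac{t^{\alpha-4}\,b^{2-\alpha}}{576}\to\infty .
\end{equation*}
Lemma~\ref{lem:der} gives $I(\gamma)\le\gamma\sigma^2/2$, and the second limit follows. If~\eqref{eq:slope} held, the mean value theorem would make that limit $1/(2\sigma^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:loss}]
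For $a\ge1$, let $q=P(X>a)$ and $\hat X=a1_{\{X>a\}}$. Then $\E(X-\hat X)^2\le\sigma^2-a^2q$ and $I(X;\hat X)=H(\hat X)\le q\ln(e/q)$. By the Gaussian tail asymptotics, as $a\to\infty$,
\begin{equation*}
\frac{R_X(\sigma^2-a^2q)}{a^2q}\le\frac{\ln(e/q)}{a^2}\to\frac1{2\sigma_1^2}.
\end{equation*}
The function $a^2q$ is positive, continuous and tends to zero. It therefore takes every small positive value, at points $a$ that tend to infinity as the value tends to zero. Thus $\limsup_{D\to\sigma^2}R_X(D)/(\sigma^2-D)\le1/(2\sigma_1^2)$. By Theorem~\ref{thm:slope}, $\Radd(D)/(\sigma^2-D)\to1/(2\sigma^2)$, and the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:uncond} and~\ref{thm:side}]
We use the classical sufficiency of the sample mean. Let $\bar Y$ and $\bar N$ be the averages of the $Y_i$ and the $N_i$. The differences $Y_i-\bar Y=N_i-\bar N$ are jointly Gaussian with $\bar N$ and uncorrelated with it. Their vector is thus independent of $(X,Z,\bar Y)$ and may be discarded. What remains is $\sqrt k\,\bar Y=\sqrt{k\gamma}X+\sqrt k\,\bar N$, whose noise is standard Gaussian. Hence
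\begin{equation*}
I(X;Y^k|Z)=I(k\gamma),\qquad\var(X|Y^k,Z)=D(k\gamma).
\end{equation*}
By Lemma~\ref{lem:der}, $I(\gamma)=\gamma D(0)/2+o(\gamma)$. This gives~\eqref{eq:side} and, for constant $Z$, \eqref{eq:rate}. The ratio in~\eqref{eq:opt} is $kI(\gamma)/I(k\gamma)$, which tends to one.

Finally, the expression in~\eqref{eq:dist} equals
\begin{equation*}
\frac{k}{\sigma^2D(k\gamma)}\cdot\frac{\sigma^2-D(k\gamma)}{k\gamma}.
\end{equation*}
The first factor tends to $k/\sigma^4$. If $\E V_\gamma^2\to\sigma^4$, the second tends to $\sigma^4$ by~\eqref{eq:der} and the mean value theorem. For the sources of Lemma~\ref{lem:pareto}, it tends to infinity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lin}]
The estimator with gain $c$ has mean squared error $(1-c\sqrt\gamma)^2D(0)+c^2$. Minimizing over $c$ gives
\begin{equation*}
L(\gamma)=\frac{D(0)}{1+\gamma D(0)}=D(0)-\gamma(\E V_0)^2+o(\gamma).
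\end{equation*}
By Lemma~\ref{lem:der}, $D(\gamma)=D(0)-\gamma\,\E V_0^2+o(\gamma)$. Subtracting gives the stated limit, which is the variance of $V_0$.
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{Z96}
R.~Zamir, ``The rate loss in the Wyner--Ziv problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~2073--2084, 1996.

\bibitem{OZ}
J.~\O stergaard and R.~Zamir, ``Incremental refinement using a Gaussian test channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011, arXiv:1105.4989.

\bibitem{OEZ}
J.~\O stergaard, U.~Erez, and R.~Zamir, ``Incremental refinements and multiple descriptions with feedback,'' arXiv:2011.02747.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{PP}
M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, pp.~3613--3628, 2009.

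\bibitem{GWSV}
D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~2371--2385, 2011, arXiv:1004.3332.

\bibitem{Ledoux}
M.~Ledoux, ``Heat flow derivatives and minimum mean-square error in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.

\bibitem{HS}
G.~Han and J.~Song, ``Extensions of the I-MMSE relationship to Gaussian channels with feedback and memory,'' arXiv:1506.07230.

\bibitem{WG}
W.~Wang and D.~G\"und\"uz, ``Rate-distortion theory of Gaussian mixtures via posterior label sampling,'' arXiv:2610.15549, 2026.

\bibitem{HN}
C.~P. Hatsell and L.~W. Nolte, ``Some geometric properties of the likelihood ratio,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, no.~5, pp.~616--618, 1971.

\end{thebibliography}

\end{document}
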